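# How Much Accuracy Can Entropy Buy? Random Counting Queries on Independent Bits under Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saeidian, Cervia, Oechtering and Skoglund showed that entropy in a database lowers the pointwise maximal leakage (PML) of the Laplace mechanism by a factor of up to about two. We determine how much the best mechanism can gain on a random workload. The database consists of $n$ independent bits, each equal to one with probability in $[c,1-c]$. The workload asks for the total count and for the counts in $k-1$ random subsets. Every output must leak at most a fixed $\epsilon<\log(1/c)$ about every entry. When $k\to\infty$ and $k\le\alpha_c n/\log n$, for a constant $\alpha_c>0$, we prove that with high probability over the workload the least mean squared error per query is
$$n\exp\big(-(\gamma+o(1))\,n/k\big),\qquad \gamma=\frac{c(1-c)}2\left(\log\frac{(1-c)e^\epsilon}{1-ce^\epsilon}\right)^2 .$$
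For small $\epsilon$ there is a sharp threshold at $k=\gamma n/\log n$. Below it, all answers can be exact with probability tending to one. Above it, they cannot, and the error is polynomial in $n$. The lower bound holds even for one known prior, and the matching mechanism is explicit.

## 1. Introduction

Differential privacy (Dwork et al., 2006) protects an entry of a database from an adversary who knows all the other entries. Uncertainty about those entries therefore cannot reduce the noise it requires. Pointwise maximal leakage (Saeidian et al., 2023) depends on the distribution of the data, so it can take this uncertainty into account.

Saeidian et al. (2025a, Thm. 4.2) connected the two notions. They proved that pure differential privacy is equivalent to a bound on the PML of each entry under all product priors. They then restricted the priors to i.i.d. entries that satisfy a predicate with probability in $(c,1-c)$. For one counting query, the leakage of the Laplace mechanism falls from its differential privacy parameter $\lambda$ to $\lambda-\log(1-c+ce^\lambda)$. For small $\lambda$, this saves a factor of at most about two. Later work extended the analysis to histograms (Saeidian et al., 2025b) and to linear queries (Zhao et al., 2026), again for Laplace noise. Zhao et al. leave optimal mechanisms for future work.

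We study this question for counts over random subsets, the workload of classical reconstruction attacks (Dinur and Nissim, 2003). Each entry affects about half of the $k$ answers. As a result, the Laplace mechanism has mean squared error $\Theta(k^2)$ per query, with or without an entropy assumption. The queries also overlap heavily, so they cannot be analyzed one at a time.

### 1.1. Overview and Contributions

We assume throughout that the entries are independent bits with probabilities in $[c,1-c]$, and that $c$ and $\epsilon$ are fixed. The privacy guarantee is pure: it holds for every output.

The following heuristic explains the exponent. An adversary can correlate the exact answers with the queries that contain entry $i$. She obtains the value of that entry plus interference from the others, of variance about $c(1-c)n/k$. A Gaussian calculation suggests that her posterior exceeds the permitted level with probability about $e^{-\gamma n/k}$. So about $ne^{-\gamma n/k}$ entries are exposed. Up to $o(1)$ in $\gamma$, this number turns out to be the optimal error.

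The main obstacle to a proof is that pure privacy needs pointwise control of a lattice distribution in dimension up to order $n/\log n$. We obtain it by comparing two independent copies of the database.

Our contributions are as follows.

- We give an explicit mechanism with error $ne^{-(\gamma-o(1))n/k}$ on random workloads, for $k\to\infty$ and $k\le\alpha_cn/\log n$ (Theorem 3.5).
- We prove a matching lower bound. It holds for $k\to\infty$ and $k=o(n)$, even when the prior is known (Theorem 3.6).
- For small $\epsilon$, we locate the threshold for exact answers at $\gamma n/\log n$ queries (Corollary 3.7).
- We prove a lower bound for every linear workload of rank $k=o(n)$, in terms of its least singular value. For the uniform prior, its exponent cannot be improved (Theorem 4.1).
- We show that the conditional and unconditional PML formulations of differential privacy separate under the entropy assumption. On random workloads, the conditional one still forces error $\Omega(k)$ (Proposition 4.2).

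## 2. Preliminaries

### 2.1. Notation and Terminology

The database is $X=(D_1,\dots,D_n)\in\{0,1\}^n$. A mechanism is a kernel $P_{Y|X}$ with outputs in $\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|$ for the operator norm. Logarithms are natural. The two-sided geometric distribution $\mathrm{Geo}(b)$ has probability mass function (pmf) $\tanh(\frac1{2b})e^{-|s|/b}$ on $\mathbb Z$, and variance at most $2b^2$.

Fix $c\in(0,1/2]$ and $0<\epsilon<\log(1/c)$. Put
$$v=c(1-c),\qquad q=ce^\epsilon,\qquad \lambda=\log\frac{q(1-c)}{c(1-q)},\qquad \gamma=\frac{v\lambda^2}{2}.$$
Let $\mathcal Q_c$ be the set of product priors with $p_j:=\mathbb P(D_j=1)\in[c,1-c]$ for all $j$. Let $P_c\in\mathcal Q_c$ be the prior with every $p_j=c$.

### 2.2. Entrywise Pointwise Maximal Leakage

The PML from entry $i$ to an output $y$ is
$$\ell(D_i\to y)=\log\max_{d\in\{0,1\}}\frac{\mathbb P(D_i=d\mid Y=y)}{\mathbb P(D_i=d)}.$$

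**Definition 2.1.** A mechanism satisfies *entrywise $(\epsilon,\mathcal P)$-PML* if $\ell(D_i\to Y)\le\epsilon$ almost surely, for every $i$ and every prior in $\mathcal P$.

Equivalently, $\mathbb P(Y\in E\mid D_i=d)\le e^\epsilon\,\mathbb P(Y\in E)$ for all $i,d,E$ and all these priors. This condition is preserved by post-processing and by taking the closure of $\mathcal P\subseteq\mathcal Q_c$. The closure of the i.i.d. class of Saeidian et al. (2025a, Sec. 4.1) lies between $\{P_c\}$ and $\mathcal Q_c$, so our results apply to that class.

We will use the identity
$$c+(1-c)e^{-\lambda}=e^{-\epsilon}.\tag{1}$$
It shows that entrywise $(\epsilon,\mathcal Q_c)$-PML holds if, for each $i$ and each prior in $\mathcal Q_c$, the laws of $Y$ given $D_i=0$ and given $D_i=1$ are within a factor $e^\lambda$ of each other.

### 2.3. Random Counting Queries

The *random workload* is the matrix $A\in\{0,1\}^{k\times n}$ whose first row is all ones and whose other entries are independent fair bits. Its columns are $a_1,\dots,a_n$. The workload is public, and the mechanism may depend on it. "With high probability" (w.h.p.) refers to the draw of $A$ as $n\to\infty$, with $k=k(n)$.

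The error of a mechanism is
$$\mathrm{err}=\max_{x\in\{0,1\}^n}\ \max_{l\le k}\ \mathbb E\big[(Y_l-(Ax)_l)^2\mid X=x\big].$$
Let $\mathrm{OPT}(A,\mathcal P)$ be its infimum over mechanisms that satisfy entrywise $(\epsilon,\mathcal P)$-PML.

We also use a signed version of the workload. Define
$$Ly=(y_1,\,2y_2-y_1,\,\dots,\,2y_k-y_1),\qquad B=LA.$$
Each column $b_j$ of $B$ consists of a one followed by $k-1$ independent signs. We write $B_T$ for the submatrix with columns in $T$.

## 3. The Optimal Error of Random Counting Queries

Our main result identifies the exponent of the optimal error. Appendix A contains the proofs for this section.

**Theorem 3.1 (Optimal error).** *There is $\alpha_c>0$, depending only on $c$, such that the following holds. Let $k\to\infty$ with $k\le\alpha_cn/\log n$, and fix $\tau>0$. Then w.h.p., for every class $\{P_c\}\subseteq\mathcal P\subseteq\mathcal Q_c$,*
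$$ne^{-(\gamma+\tau)n/k}\le \mathrm{OPT}(A,\mathcal P)\le ne^{-(\gamma-\tau)n/k}.$$

Thus protecting every prior in $\mathcal Q_c$ has the same exponent as protecting $P_c$ alone. The theorem combines Theorems 3.5 and 3.6 below.

### 3.1. What Can Be Achieved?

Given a parameter $\kappa>0$, put
$$m=\lfloor\lambda/\kappa\rfloor,\qquad \eta=\frac{40m}{\lambda}\,e^{-\kappa m(m-1)/2}.$$
On input $x$, the *sparse noise mechanism* proceeds as follows. All draws are independent.

1. Draw $W_1$ uniformly from $\{0,\dots,n\}$. For $l\ge2$, let $W_l$ be $\lfloor W_1/2\rfloor$ plus a $\mathrm{Geo}(\sqrt n)$ variable.
2. Set $Y_0=W$ with probability $\eta/n$, and $Y_0=Ax$ otherwise.
3. For each entry $j$, draw $\Xi_j$ from $\mathrm{Geo}(m)$ with probability $\eta$, and set $\Xi_j=0$ otherwise.
4. Output $Y=Y_0+A\Xi$.

Let $h$ be the pmf of $W$. The privacy of the mechanism rests on the following property of the workload.

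**Definition 3.2 (Flatness).** Let $\kappa,\Delta>0$. A workload $A$ is *$(\kappa,\Delta)$-flat* if, for every $i$ and every prior in $\mathcal Q_c$, the pmf $f$ of $\sum_{j\ne i}D_ja_j$ satisfies
$$f(y+a_i)f(y-a_i)\ge e^{-\kappa}f(y)^2\qquad\text{whenever } f(y)\ge\Delta.$$

An output exposes entry $i$ when $f$ rises steeply there in the direction $\pm a_i$. Flatness forces $f$ to keep rising for $m$ more steps. The output is then more plausibly explained by a rare nonzero $\Xi_i$, which hides $D_i$. Step 2 covers the points where $f<\Delta$.

**Proposition 3.3 (Flatness gives pure privacy).** *Let $A\in\{0,1\}^{k\times n}$ be $(\kappa,\Delta)$-flat. Suppose that $m\ge2/\lambda$, that $\eta\le1/2$, and that $h(Ax)\ge 2n\Delta/(\lambda\eta)$ for all $x\in\{0,1\}^n$. Then the sparse noise mechanism satisfies entrywise $(\epsilon,\mathcal Q_c)$-PML.*

The next theorem is the main technical step.

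**Theorem 3.4 (Random workloads are flat).** *There is $\alpha_c>0$ such that for each $\theta\in(0,1/2)$ there is $\delta>0$ with the following property. If $k\le\alpha_cn/\log n$, then w.h.p. $A$ is $(\kappa,\Delta)$-flat with*
$$\kappa=\frac{k}{(1-2\theta)vn},\qquad \Delta=n^{-k/2}e^{-\delta n}.$$

**Theorem 3.5 (Achievability).** *Let $k\to\infty$ with $k\le\alpha_cn/\log n$, and fix $\tau>0$. Take $\kappa$ as above, with a fixed $\theta<\min\{1/2,\tau/(2\gamma)\}$. Then w.h.p. the sparse noise mechanism satisfies entrywise $(\epsilon,\mathcal Q_c)$-PML, and*
$$\mathrm{err}\le ne^{-(\gamma-\tau)n/k},\qquad \max_x\mathbb P(Y\ne Ax\mid X=x)\le ne^{-(\gamma-\tau)n/k}.$$

### 3.2. What Is Impossible?

The converse uses just one consequence of privacy: under $P_c$, the posterior $\mathbb P(D_i=1\mid Y)$ never exceeds $q$.

**Theorem 3.6 (Converse).** *Each of the following holds w.h.p., simultaneously for all mechanisms that satisfy entrywise $(\epsilon,\{P_c\})$-PML.*

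1. *If $k\to\infty$, $k=o(n)$ and $\tau>0$ is fixed, then $\mathrm{err}\ge ne^{-(\gamma+\tau)n/k}$.*
2. *If $k\ge\alpha n/\log n$ for a fixed $\alpha>\gamma$, then under $P_c$ the probability $\mathbb P(Y\ne AX)$ is at least a positive constant depending only on $c,\epsilon,\alpha$.*

Part 2 needs its own argument, since a large mean squared error could come from rare large errors.

### 3.3. How Many Queries Can Be Answered Exactly?

Substituting $k\sim\alpha n/\log n$ in the preceding theorems gives a phase transition.

**Corollary 3.7.** *Let $k\sim\alpha n/\log n$ with $\alpha>0$, and require entrywise $(\epsilon,\mathcal Q_c)$-PML.*

1. *If $\alpha<\alpha_c$, then $\log\mathrm{OPT}(A,\mathcal Q_c)/\log n\to1-\gamma/\alpha$ in probability.*
2. *If $\alpha<\min\{\gamma,\alpha_c\}$, then w.h.p. some mechanism returns all $k$ answers exactly with probability $1-n^{-\Omega(1)}$ on every database.*
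3. *If $\alpha>\gamma$, then w.h.p. every mechanism fails to do so with probability bounded away from zero on some database.*

As $\epsilon\to0$ we have $\gamma\sim c\epsilon^2/(2(1-c))$. Hence $\gamma<\alpha_c$ for all sufficiently small $\epsilon$, and the threshold is then exactly $\gamma n/\log n$ to first order.

**Remark 3.8.** If Theorem 3.5 is to hold for every $\epsilon$, its range $k=O(n/\log n)$ is necessary. For an absolute constant $C$, the counts in $Cn/\log n$ random subsets w.h.p. determine every database (Erdős and Rényi, 1963). Answers that are exact with probability tending to one would then contradict $\mathbb P(D_1=1\mid Y)\le q<1$. Yet $\gamma>C$ when $\epsilon$ is close to $\log(1/c)$.

## 4. Other Workloads and Informed Adversaries

We next ask whether another workload could gain more, and whether the gain survives against an informed adversary. Appendix B contains the proofs.

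**Theorem 4.1 (Arbitrary linear workloads).** *Let $k=o(n)$ and fix $\tau>0$. For all large $n$, every real $k\times n$ matrix $A$ of rank $k$, with least singular value $s_{\min}$, satisfies*
$$\mathrm{OPT}(A,\{P_c\})\ge s_{\min}^2\,e^{-(\lambda^2/8+\tau)n/k}.$$

At $c=1/2$ we have $\gamma=\lambda^2/8$. The signed workload $B$ has $s_{\min}^2=(1+o(1))n$ w.h.p., and releasing $LY$ answers it with at most nine times the error of $Y$. So, in the range of Theorem 3.5, random signed workloads attain this universal exponent for the uniform prior.

Saeidian et al. (2025a, Thm. 4.2) also characterize differential privacy by the conditional leakage $\ell(D_i\to y\mid d_{-i})$. Here the prior and the posterior are both conditioned on the other entries. Over all product priors, the conditional and unconditional constraints are equivalent. Over $\mathcal Q_c$ they are far apart.

**Proposition 4.2.** *A mechanism has conditional leakage at most $\epsilon$ for all $i$, all $d_{-i}$ and all priors in $\mathcal Q_c$ if and only if it is $\lambda$-differentially private. For the random workload with $k=o(n)$, w.h.p. every such mechanism has $\mathrm{err}\ge e^{-\lambda}k/72$.*

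For $k\sim\alpha n/\log n$ with $\alpha<\min\{\gamma,\alpha_c\}$, the conditional constraint therefore forces error $\Omega(n/\log n)$. The unconditional constraint permits error $n^{-\Omega(1)}$.

## 5. Other Related Works

**Privacy from uncertainty in the data.** Using the other entries as noise goes back at least to Duan (2009) and Bhaskar et al. (2011). The latter treat Boolean queries on nearly uniform data and linear queries on Gaussian data. Bassily et al. (2013) and Grining and Klonowski (2017) develop the idea further. For sums of bits, a deterministic release needs an additive slack in its guarantee, since a total of zero reveals every entry. Our mechanism needs none. Its likelihood ratio bound is also a pure Pufferfish guarantee (Kifer and Machanavajjhala, 2014).

**Ingredients of the mechanism.** Mixing with a data-independent output is a standard way to remove an additive slack $\delta$. Lin et al. (2025) develop this approach, with $\log(1/\delta)$ of the order of the output dimension. We use mixing only for outputs of exponentially small probability. Shi et al. (2011) add geometric noise to each entry with a small probability, chosen so that some entry is likely to be perturbed. Below our threshold, it is likely that none is.

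**Proof techniques.** We took the idea of passing to the sum and difference of two copies from Regev and Stephens-Davidowitz (2017). They use it to prove an inequality of the same form as Definition 3.2 for Gaussian masses of lattice cosets. Hoberg and Rothvoss (2019) apply Fourier analysis to signed sums of random columns in discrepancy theory. Our converse uses an inner-product score, as tracing attacks do (Dwork et al., 2015), and weights its upper tail to obtain the exact exponent. Polynomial lower bounds for random queries under differential privacy are well known (Hardt and Talwar, 2010), and Proposition 4.2 is included for comparison.

## 6. Conclusions

The constant-factor saving found for the Laplace mechanism is far from the limit of entrywise PML. For independent bits and random counting queries with $k\to\infty$ and $k\le\alpha_cn/\log n$, the optimal error is $ne^{-(\gamma+o(1))n/k}$.

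These results are asymptotic, and our $\alpha_c$ is small and not optimized. The guarantee assumes independence and covers a single release. For $\alpha_cn/\log n<k=o(n)$ we prove only the lower bound. We do not know whether it is tight there for small $\epsilon$, nor where the threshold for exact answers lies when $\gamma>\alpha_c$.

## Appendix A. Proofs for Section 3

We use three published facts.

**(F1)** There is an absolute constant $C_0$ such that, for fixed $T$ and $s\ge0$, with probability at least $1-2e^{-s^2}$ the square roots of all eigenvalues of $B_TB_T^\top$ lie within $C_0(\sqrt k+s)$ of $\sqrt{|T|}$. This follows from Vershynin (2018, Thm. 4.6.1). Indeed, multiplying the columns by independent signs preserves $B_TB_T^\top$ and gives a matrix of independent signs.

**(F2)** Let $\zeta$ have density proportional to $e^{-U}$ on a convex body, where $U-\frac\sigma2|\cdot|^2$ is convex and $\sigma>0$. Then $\operatorname{Var}\langle\zeta,b\rangle\le|b|^2/\sigma$ for every vector $b$ (Brascamp and Lieb, 1976). The same bound applies to every exponential tilt of the density. If the density is even, Chernoff's method therefore gives $\mathbb P(|\langle\zeta,b\rangle|>s)\le2e^{-\sigma s^2/(2|b|^2)}$.

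**(F3)** If $\Phi$ is convex, differentiable and $\beta$-Lipschitz on $\mathbb R^n$, and $X$ has independent coordinates in $[0,1]$, then $\operatorname{Var}\Phi(X)\le\beta^2$ (Boucheron et al., 2013, Thm. 3.17).

By (F1), there is $r=r(c)\in(0,1/2]$ such that, when $k=o(n)$, w.h.p.
$$\|B\|^2\le2n,\qquad \|B_J\|^2\le vn/6\quad\text{for all } J \text{ with } |J|\le4r^2n.\tag{2}$$
For the second bound, put $\beta=4r^2$. There are at most $e^{n\beta\log(e/\beta)}$ sets of size $\lfloor\beta n\rfloor$. Apply (F1) to each with $s^2=2n\beta\log(e/\beta)$, and take $\beta$ small enough. We fix this $r$ and set
$$\alpha_c=c^2r^2/32 .$$
Note that $\alpha_c\le c^2/128\le v/128$.

### A.1. Proof of Proposition 3.3

Fix a prior in $\mathcal Q_c$ and an index $i$. Let $f$ be as in Definition 3.2, let $a\in\{a_i,-a_i\}$, and put $\omega=e^{-\kappa m(m-1)/2}$. We first show that for every $y$,
$$f(y)\le e^\lambda f(y-a)+\omega f(y+ma)+\Delta\,\mathbf 1\{f(y)>0\}.\tag{3}$$

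We may assume that $f(y)\ge\Delta$ and $f(y)>e^\lambda f(y-a)$. Flatness gives $f(y-a)>0$. Applying flatness successively at $y,y+a,\dots$ gives
$$\frac{f(y+sa)}{f(y+(s-1)a)}\ge e^{\lambda-s\kappa}\ge e^{(m-s)\kappa}\ge1,\qquad 1\le s\le m.$$
Each application is valid because these ratios keep $f$ at least $\Delta$. Their product gives $f(y+ma)\ge f(y)/\omega$, which proves (3).

Let $\bar f(y)=\mathbb E f(y-Ga)$ with $G\sim\mathrm{Geo}(m)$. This does not depend on the sign of $a$. Adjacent masses of $\mathrm{Geo}(m)$ are within a factor $e^{1/m}$, and its mass at $-(m+1)$ is at least $1/(20m)$. Hence
$$\bar f(y)\le e^{\lambda/2}\bar f(y-a),\qquad \omega f(y+ma)\le20m\omega\,\bar f(y-a)=\frac{\eta\lambda}2\bar f(y-a).$$
The pmf of $\sum_{j\ne i}D_ja_j+\Xi_ia_i$ is $g=(1-\eta)f+\eta\bar f$. Since $e^{\lambda/2}+\lambda/2\le e^\lambda$, inequality (3) gives
$$g(y)\le e^\lambda g(y\pm a_i)+\Delta\,\mathbf 1\{f(y)>0\}.\tag{4}$$

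Given $D_i=d$, the vector $Y_0+\Xi_ia_i$ has pmf
$$F_d(y)=(1-\eta/n)\,g(y-da_i)+(\eta/n)\,\bar h(y),$$
where $\bar h\ge h/2$ is the pmf of $W+\Xi_ia_i$. If $f(y-da_i)>0$, then $y=Ax$ for some database $x$, so $\Delta\le\lambda(\eta/n)\bar h(y)$. Together with (4) and $1+\lambda\le e^\lambda$, this gives $F_d\le e^\lambda F_{1-d}$ everywhere.

The output $Y$ is obtained by adding the independent vector $\sum_{j\ne i}\Xi_ja_j$, which preserves this inequality. Identity (1) completes the proof. ∎

### A.2. Proof of Theorem 3.4

For $T\subseteq\{1,\dots,n\}$, let $\rho_T$ be the pmf of $\sum_{j\in T}\pm a_j$ with independent fair signs. Put
$$\Omega=[-\tfrac\pi2,\tfrac\pi2]\times[-\tfrac\pi4,\tfrac\pi4]^{k-1},\qquad K=\{\zeta:|\zeta|\le r\}\subset\Omega,\qquad \phi_T(\zeta)=\prod_{j\in T}\cos\langle\zeta,b_j\rangle.$$
The volume of $\Omega$ satisfies $1\le\operatorname{vol}\Omega\le\pi^k$.

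For $w\in\mathbb Z^k$, the average of $e^{2\mathrm i\langle\zeta,Lw\rangle}$ over $\Omega$ is $\mathbf 1\{w=0\}$, as one sees by integrating $\zeta_1$ first. It follows that
$$\rho_T(u)=\frac1{\operatorname{vol}\Omega}\int_\Omega\phi_T(\zeta)\cos\langle\zeta,Lu\rangle\,d\zeta\qquad\text{if } u\equiv\sum_{j\in T}a_j \pmod 2.\tag{5}$$
For all other $u$ we have $\rho_T(u)=0$. Define
$$\mathsf F(T)=\frac1{\operatorname{vol}\Omega}\int_\Omega|\phi_T|,\qquad \mathsf F_{\rm out}(T)=\frac1{\operatorname{vol}\Omega}\int_{\Omega\setminus K}|\phi_T|.$$
Both are nonincreasing in $T$, and $\max_u\rho_T(u)\le\mathsf F(T)\le1$. Call $T$ *good* if
$$B_TB_T^\top\succeq2(1-\theta)vn\,I\qquad\text{and}\qquad \mathsf F_{\rm out}(T)\le e^{-4\alpha_cn}.$$
Every superset of a good set is good.

We first compare $\rho_T$ at $0$ and at $2a_i$. We then transfer this comparison to $f$.

**Lemma A.1.** *Suppose that (2) holds, that $k\le\alpha_cn/\log n$, and that $n$ is large. For every good $T$ and every $i$,*
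$$\rho_T(2a_i)\ge(1-\kappa_0)\rho_T(0),\qquad \kappa_0:=\frac{k}{(1-\theta)vn}+\frac6{n^2}.$$

*Proof.* The points $0$ and $2a_i$ have the same parity. We may assume that (5) applies to both, since otherwise both masses vanish.

*Step 1: a majorant of the cosine.* Define an even $C^1$ function $V$ by
$$V(s)=-\log\cos s\quad(|s|\le\pi/4),\qquad V(\pi/4+s)=\tfrac12\log2+s-s^2\quad(s\ge0).$$
Then $1\le V''\le2$ inside $(-\pi/4,\pi/4)$, and $V''=-2$ outside its closure. In particular $V(s)\le s^2$.

We also have $|\cos|\le e^{-V}$ everywhere. For $0\le s\le\pi/2$, convexity of $-\log\cos$ and symmetry about $\pi/2$ give
$$-\log|\cos(\pi/4+s)|\ge\tfrac12\log2+\min\{s,\pi/2-s\}\ge V(\pi/4+s).$$
For $s>\pi/2$, the value $V(\pi/4+s)$ is negative.

*Step 2: strong convexity on $K$.* Let $U(\zeta)=\sum_{j\in T}V(\langle\zeta,b_j\rangle)$, so that $|\phi_T|\le e^{-U}$. For $\zeta\in K$, the set $J=\{j:|\langle\zeta,b_j\rangle|\ge\pi/4\}$ has size at most $(16/\pi^2)\cdot2nr^2\le4r^2n$. By (2), wherever the Hessian exists,
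$$\nabla^2U\succeq B_TB_T^\top-3B_JB_J^\top\succeq\tfrac12vn\,I.$$
The function $U$ is $C^1$, and it is $C^2$ off finitely many hyperplanes. So (F2) applies on $K$ with $\sigma=vn/2$.

*Step 3: localization.* Let
$$K_0=\{\zeta\in K:|\langle\zeta,b_j\rangle|\le\pi/4\text{ for all }j\in T\},\qquad \mathcal Z=\int_Ke^{-U},\qquad \mathcal Z_0=\int_{K_0}e^{-U}.$$
Since $|b_j|^2=k\le vn/(128\log n)$, fact (F2) and a union bound give
$$\int_{K\setminus K_0}e^{-U}\le2n\exp\Big(-\frac{\pi^2vn}{64k}\Big)\mathcal Z\le n^{-2}\mathcal Z.$$
The centered cube of side $n^{-1/2}$ lies in $K$, and on it $U\le2n|\zeta|^2\le k/2$. Thus
$$\mathcal Z\ge(en)^{-k/2}\ge e^{-\alpha_cn/2-o(n)}.$$
As $T$ is good, $\int_{\Omega\setminus K}|\phi_T|\le\pi^ke^{-4\alpha_cn}\le n^{-2}\mathcal Z$. Combining these bounds,
$$\int_{\Omega\setminus K_0}|\phi_T|\le2n^{-2}\mathcal Z\le3n^{-2}\mathcal Z_0.\tag{6}$$

*Step 4: the ratio.* On the symmetric convex body $K_0$ we have $\phi_T=e^{-U}$ and $\nabla^2U\succeq B_TB_T^\top\succeq2(1-\theta)vn\,I$. By (F2) and $\cos2s\ge1-2s^2$,
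$$\int_{K_0}\phi_T(\zeta)\cos(2\langle\zeta,b_i\rangle)\,d\zeta\ge\Big(1-\frac{k}{(1-\theta)vn}\Big)\mathcal Z_0.$$
Now (5) and (6) give
$$\operatorname{vol}(\Omega)\,\rho_T(2a_i)\ge\Big(1-\frac k{(1-\theta)vn}-\frac3{n^2}\Big)\mathcal Z_0,\qquad \operatorname{vol}(\Omega)\,\rho_T(0)\le\Big(1+\frac3{n^2}\Big)\mathcal Z_0 .$$
The lemma follows. ∎

**Two copies of the database.** Fix $A$ satisfying (2), an index $i$, and a prior in $\mathcal Q_c$. Let $Z=\sum_{j\ne i}D_ja_j$, and let $Z'=\sum_{j\ne i}D'_ja_j$ be an independent copy. We generate each pair $(D_j,D_j')$ by first choosing a row of the following table, independently over $j\ne i$.

| Label | Probability | Law of $(D_j,D'_j)$ |
|---|---|---|
| $j\in T_0$ | $2v$ | uniform on $\{01,10\}$ |
| $j\in T_1$ | $2p_j(1-p_j)-2v$ | uniform on $\{01,10\}$ |
| $j\in S$ | $2c^2$ | uniform on $\{00,11\}$ |
| fixed at zero | $(1-p_j)^2-c^2$ | $00$ |
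| fixed at one | $p_j^2-c^2$ | $11$ |

Put $T=T_0\cup T_1$. Given the labels, $Z-Z'$ and $Z+Z'$ are independent. The first has pmf $\rho_T$. The second has a pmf $\psi$ that is a translate of $\rho_S$. Taking expectations over the labels,
$$f(y+a_i)f(y-a_i)=\mathbb E[\psi(2y)\rho_T(2a_i)],\qquad f(y)^2=\mathbb E[\psi(2y)\rho_T(0)].$$

If $T_0$ is good, Lemma A.1 applies to $T$. In every case, $\psi(2y)\rho_T(0)\le\mathsf F(S)\mathsf F(T_0)$. Hence
$$f(y+a_i)f(y-a_i)\ge(1-\kappa_0)\big(f(y)^2-\beta_i\big),\qquad \beta_i:=\mathbb E\big[\mathsf F(S)\mathsf F(T_0)\mathbf 1\{T_0\text{ not good}\}\big].\tag{7}$$
The law of $(S,T_0)$ is the same for every prior. So $\beta_i$ depends only on $A$ and $i$, and no union bound over priors or outputs is needed.

**Bounding $\beta_i$.** We now average over $A$, without conditioning on (2). For $\zeta\in\Omega$,
$$\mathbb E_A\cos^2\langle\zeta,b_j\rangle=\frac12\Big(1+\prod_{l=1}^k\cos2\zeta_l\Big)\le\frac{1+e^{-2|\zeta|^2}}2\le e^{-\min\{1,|\zeta|^2\}/2}.$$
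The first inequality uses $\cos s\le e^{-s^2/2}$ on $[-\pi,\pi]$, and the fact that only the factor $l=1$ can be negative. The second uses $e^{-s}\cosh s\le e^{-s/2}$ on $[0,1]$ and monotonicity.

Let $T$ be a fixed set with $|T|\ge c^2n$. By independence of the columns and Minkowski's inequality,
$$\big(\mathbb E_A\mathsf F(T)^2\big)^{1/2}\le\Big(\frac{4\pi}{c^2n}\Big)^{k/2}+e^{-c^2n/4}\le n^{-k/2}e^{o(n)},\qquad \mathbb E_A\mathsf F_{\rm out}(T)\le e^{-c^2r^2n/4}=e^{-8\alpha_cn}.\tag{8}$$

By a Chernoff bound, $|T_0|\ge2(1-\theta/2)vn\ge c^2n$ except with exponentially small probability. For such a set, (F1) with $s$ a small multiple of $\sqrt n$ gives the first condition for being good. Markov's inequality and (8) give the second. Each fails with exponentially small probability. So there is $\delta_1=\delta_1(c,\theta)>0$ such that, over both $A$ and the labels,
$$\mathbb P(T_0\text{ not good})\le e^{-\delta_1n}.$$

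Another Chernoff bound gives $\mathbb P(\min\{|S|,|T_0|\}<c^2n)\le2e^{-c^2n/5}$ for large $n$. For all other labels we use (8). Given the labels, $\mathsf F(S)$ is independent of the columns in $T_0$. Apply Cauchy–Schwarz over $A$ to $\mathsf F(T_0)\mathbf 1\{T_0\text{ not good}\}$, and then Jensen's inequality over the labels. This gives
$$\mathbb E_A\beta_i\le2e^{-c^2n/5}+n^{-k}e^{o(n)}e^{-\delta_1n/2}\le n^{-k}e^{-4\delta n}$$
for some $\delta=\delta(c,\theta)>0$. The last step uses $n^k\le e^{c^2n/128}$.

By Markov's inequality and a union bound, w.h.p. $\beta_i\le n^{-k}e^{-3\delta n}$ for all $i$. If $f(y)\ge n^{-k/2}e^{-\delta n}$, then (7) yields
$$f(y+a_i)f(y-a_i)\ge(1-\kappa_0)(1-e^{-\delta n})f(y)^2\ge e^{-\kappa}f(y)^2$$
for large $n$, because $1/n\le k/n\to0$. ∎

### A.3. Proof of Theorem 3.5

We have $m=\Theta(n/k)\to\infty$ and
$$\eta=\Theta(n/k)\,e^{-(1-2\theta)\gamma n/k}.$$
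So $\eta\to0$. Since $k\to\infty$, we also have $\eta=e^{-o(n)}$.

Let $y=Ax$ with $x\in\{0,1\}^n$. By (2),
$$\sum_{l\ge2}\big|y_l-\lfloor y_1/2\rfloor\big|\le\frac k2+\frac{\sqrt k}2|Bx|\le k+n\sqrt k .$$
Therefore
$$h(y)\ge(n+1)^{-1}(3\sqrt n)^{-k}e^{-k-\sqrt{nk}}=n^{-k/2}e^{-o(n)}.$$
For large $n$ this exceeds $2n\Delta/(\lambda\eta)$, with $\Delta$ from Theorem 3.4. Proposition 3.3 now gives privacy.

For accuracy, a union bound gives $\mathbb P(Y\ne Ax\mid X=x)\le2n\eta$. The $\Xi_j$ are independent and centered, with variance at most $2m^2\eta$. Also $\mathbb E(W_l-(Ax)_l)^2\le3n^2$. Hence $\mathrm{err}\le(3+2m^2)n\eta$. Both bounds are eventually at most $ne^{-(\gamma-\tau)n/k}$, since $2\theta\gamma<\tau$. ∎

### A.4. Proof of Theorem 3.6

Let $X\sim P_c$ and $R=n/k$. Put $\Lambda(s)=\log\mathbb Ee^{s(D_1-c)}$ and
$$\Psi(s)=s\Lambda'(s)-\Lambda(s)=\int_0^su\Lambda''(u)\,du .$$
We have $\Lambda''(0)=v$, $\Lambda''\le1/4$ and $|\Lambda'''|\le1/4$. Therefore
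$$\Psi(s)\le\min\{s^2/8,\ vs^2/2+|s|^3/12\}.\tag{9}$$

**Lemma A.2.** *Fix $\theta\in(0,1/2)$ and put $t=\lambda+\theta$. There are $\nu,R_0>0$, depending only on $c,\epsilon,\theta$, such that the following holds when $R\ge R_0$. Let $\mathcal I\subseteq\{1,\dots,n\}$ be nonempty. Let $G\in\mathbb R^{\mathcal I\times n}$ and $\Gamma>0$ satisfy, for all $i\in\mathcal I$,*
$$G_{ii}=1,\qquad \sum_{j\ne i}G_{ij}^2\le2R,\qquad \sum_{j\ne i}\Psi(tG_{ij})\le\Gamma R.$$
*Put $z=G(X-c\mathbf 1)$ and $M_*=|\mathcal I|e^{-(\Gamma+2t\theta)R}$. Let $\hat z\in\mathbb R^{\mathcal I}$ be any function of the output of a mechanism satisfying entrywise $(\epsilon,\{P_c\})$-PML. Then:*

*(a) $\mathbb E|\hat z-z|^2\ge M_*$.*

*(b) If $\|G\|^2\le M_*$, then $\mathbb P(\hat z\ne z)\ge\nu/4$.*

*Proof.* All limits below are as $R\to\infty$, uniformly in $G$ and in the mechanism.

*Step 1: weighting the exposed entries.* Write $z_i=D_i-c+N_i$, where $N_i$ is independent of $D_i$. Tilt the prior by $e^{tN_i}$. The entries remain independent bits, so under the tilt $N_i$ has variance at most $R/2$ and mean
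$$\mu_i=\sum_{j\ne i}G_{ij}\Lambda'(tG_{ij}).$$
Let $\chi(s)=e^s$ for $s\le0$ and $\chi(s)=1+s$ for $s>0$. This function is positive, convex, differentiable, 1-Lipschitz and at most $e^s$. Define
$$w_i=\mu_i+\theta R+1,\qquad u_i=\chi\big(t(z_i-w_i)/2\big),\qquad M_i=e^{-t(c+w_i)}\,\mathbb Ee^{tN_i}.$$
Define $\hat u_i$ in the same way from $\hat z_i$.

We have $u_i^2\le e^{t(z_i-w_i)}$, with equality when $N_i\le\mu_i+\theta R$. Chebyshev's inequality under the tilt gives
$$\Big(1-\frac1{2\theta^2R}\Big)e^{td}M_i\le\mathbb E[u_i^2\mid D_i=d]\le e^{td}M_i,\qquad d\in\{0,1\}.\tag{10}$$
Moreover,
$$\log M_i=-\sum_{j\ne i}\Psi(tG_{ij})-t\theta R-t(1+c)\ge-(\Gamma+t\theta)R-2t.$$
So $M:=\mathbb E|u|^2$ satisfies $M/M_*\to\infty$.

*Step 2: exact and private weights differ.* Put $H(u)=\sum_{i\in\mathcal I}(D_i-q)u_i^2$. Since $c(1-q)e^\lambda=(1-c)q$, inequality (10) gives
$$\mathbb E[(D_i-q)u_i^2]\ge(1-c)q\,\big(e^\theta-1-o(1)\big)M_i .$$
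Set $\nu=\frac12(1-c)q(e^\theta-1)e^{-t}\in(0,1)$. As $\mathbb Eu_i^2\le e^tM_i$, we obtain $\mathbb EH(u)\ge\nu M$ for large $R$.

Privacy gives $\mathbb E[D_i\mid Y]\le q$. So $\mathbb EH(\tilde u)\le0$ for every square-integrable function $\tilde u$ of $Y$, and
$$\nu M\le\mathbb E[H(u)-H(\tilde u)].\tag{11}$$

*Step 3: proof of (a).* We may assume that $\mathcal E:=\mathbb E|\hat u-u|^2$ is finite. We have
$$|H(u)-H(\hat u)|\le|\hat u-u|\,\big(2|u|+|\hat u-u|\big).$$
By (11) and Cauchy–Schwarz, $\nu M\le2\sqrt{M\mathcal E}+\mathcal E$. This forces $\mathcal E\ge\nu^2M/9$. Since $|\hat u-u|\le\frac t2|\hat z-z|$ and $M/M_*\to\infty$, part (a) follows.

*Step 4: proof of (b).* Regard $\Phi=|u|$ as a function of the database in $\mathbb R^n$. It is differentiable and $(t\|G\|/2)$-Lipschitz. It is convex because each $u_i$ is positive and convex. By (F3), $\operatorname{Var}\Phi\le t^2M_*/4=o(M)$. With an independent copy $\Phi'$,
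$$\mathbb E|\Phi^2-M|\le\mathbb E\big[|\Phi-\Phi'|(\Phi+\Phi')\big]\le\sqrt{8M\operatorname{Var}\Phi}=o(M).$$
In particular, $\mathbb P(\Phi^2>2M)=o(1)$.

Take $\tilde u=\hat u\,\mathbf 1\{|\hat u|^2\le2M\}$. It equals $u$ outside the event $E=\{\hat z\ne z\}\cup\{\Phi^2>2M\}$. By (11),
$$\nu M\le\mathbb E\big[\mathbf 1_E(\Phi^2+2M)\big]\le3M\,\mathbb P(E)+o(M).$$
Hence $\mathbb P(\hat z\ne z)\ge\nu/3-o(1)$. ∎

We now prove the theorem. For part 2, discarding answers reduces to the case $k=\lceil\alpha n/\log n\rceil$. So in both parts $k\to\infty$ and $R\to\infty$.

Set $G_{ij}=\langle b_i,b_j\rangle/k$, so that $G_{ii}=1$. For fixed $i$, the variables $|G_{ij}|$ with $j\ne i$ are independent. Each is distributed as the absolute value of the mean of $k$ signs. Thus
$$\mathbb EG_{ij}^2=1/k,\qquad \mathbb EG_{ij}^4\le3/k^2,\qquad \mathbb E|G_{ij}|^3\le\sqrt3\,k^{-3/2}.$$
By the inequalities of Chebyshev and Markov, each $i$ satisfies
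$$\sum_{j\ne i}G_{ij}^2\le(1+\theta)R,\qquad \sum_{j\ne i}|G_{ij}|^3\le\theta R$$
with probability $1-o(1)$. So w.h.p. the set $\mathcal I$ of such indices has at least $n/2$ elements. By (9), Lemma A.2 applies to these rows with
$$\Gamma=(1+\theta)vt^2/2+\theta t^3/12 .$$
Note that $\Gamma+2t\theta\to\gamma$ as $\theta\to0$.

Take $\hat z_i=\langle b_i,LY-cB\mathbf 1\rangle/k$. Each coordinate of $L(Y-AX)$ has second moment at most $9\,\mathrm{err}$. So (2) gives
$$\mathbb E|\hat z-z|^2\le\frac{2n}{k^2}\cdot9k\,\mathrm{err}=18R\,\mathrm{err}.\tag{12}$$
Lemma A.2(a) now gives
$$\mathrm{err}\ge\frac n{36R}\,e^{-(\Gamma+2t\theta)R}.$$
Choosing $\theta$ so that $\Gamma+2t\theta<\gamma+\tau$ proves part 1.

For part 2, choose $\theta$ so that $\Gamma+2t\theta<\alpha$. Since $R\le(\log n)/\alpha$, we have $M_*\ge n^{\Omega(1)}$, whereas $\|G\|\le2R=O(\log n)$. Lemma A.2(b) therefore applies. Finally, $Y=AX$ implies $\hat z=z$, so $\mathbb P(Y\ne AX)\ge\nu/4$. ∎

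## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Let $A^+=A^\top(AA^\top)^{-1}$, and let $\Pi=A^+A$ be the projection onto the row space of $A$. Fix $\theta\in(0,1/2)$ and put
$$\mathcal I=\{i:\Pi_{ii}\ge(1-\theta)/R\},\qquad G_{ij}=\Pi_{ij}/\Pi_{ii}\quad(i\in\mathcal I).$$
The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $k$, so $|\mathcal I|\ge\theta k$. For $i\in\mathcal I$,
$$\sum_jG_{ij}^2=1/\Pi_{ii}\le R/(1-\theta)\le2R.$$
By (9), Lemma A.2 applies with $\Gamma=t^2/(8(1-\theta))$.

Take $\hat z_i=(A^+Y-c\Pi\mathbf 1)_i/\Pi_{ii}$. Then $|\hat z-z|\le2R\,|Y-AX|/s_{\min}$, and $\mathbb E|Y-AX|^2\le k\,\mathrm{err}$. Lemma A.2(a) gives
$$\mathrm{err}\ge\frac{\theta\,s_{\min}^2}{4R^2}\,e^{-(\Gamma+2t\theta)R}.$$
Choose $\theta$ so that $\Gamma+2t\theta<\lambda^2/8+\tau$. The claim follows because $R\to\infty$. ∎

### B.2. Proof of Proposition 4.2

Fix $i$, $d_{-i}$ and $y$. Let $w_+\ge w_-$ be the likelihoods of $y$ under the two values of $D_i$. The largest conditional leakage over $\mathcal Q_c$ is
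$$\log\frac{w_+}{cw_++(1-c)w_-}.$$
By (1), this is at most $\epsilon$ exactly when $w_+\le e^\lambda w_-$. This proves the equivalence.

For the error bound, let $X$ be uniform. Define $z$ and $\hat z$ as in the proof of Theorem 3.6, now for all $n$ indices. The derivation of (12) uses only (2), so it still applies.

Given $(Y,D_{-i})$, the odds of $D_i$ lie in $[e^{-\lambda},e^\lambda]$, so its conditional variance is at least $e^{-\lambda}/4$. Both $\hat z_i$ and $z_i-D_i$ are functions of $(Y,D_{-i})$. Hence $\mathbb E(\hat z_i-z_i)^2\ge e^{-\lambda}/4$. Summing over $i$ and using (12) gives $ne^{-\lambda}/4\le18(n/k)\,\mathrm{err}$, which is the claim. ∎
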